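# A short convergence proof for the conditional moment algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional moment algorithm of Wang, Liang, Feng and Ye maximizes a non-negative function by moving repeatedly to its centre of gravity over a ball of prescribed mass. We give a short, self-contained proof of their theorem on convergence to the maximizer. The objective is assumed to be continuously differentiable on $\mathbb R^n$, its global maximizer to be an isolated stationary point, and the starting point to satisfy their level condition. Unimodality is not needed. Where the original theorem asserts that some sequence of masses works, the proof shows that every sufficiently small positive sequence with $\alpha_k\to0$ and $\sum\alpha_k^{2/n}=\infty$ does.

*Keywords:* Derivative-free optimization; Conditional moment; Mean shift

## 1. Introduction

Derivative-free methods are used when an objective function can be evaluated but its gradient is unavailable. We consider the problem

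$$\max_{x\in\mathbb R^n}G(x),\qquad G\ge0 .$$

One approach treats $G$ as a mass density and moves to local centres of gravity. In statistics this is the mean shift procedure of Fukunaga and Hostetler [5]. They related the shift over a ball to the gradient of a smoothed density, and Cheng [3] extended this relation to general kernels. Arias-Castro and Qiao [2] proved the consistency of mean shift with a small fixed bandwidth for Morse densities. Andrieu, Chopin, Fincato and Gerber [1] analysed an optimization method based on shrinking Gaussian windows.

Wang, Liang, Feng and Ye [8] prescribe the mass of the ball instead of its radius. Their main result [8, Theorem 3.7] concerns a unimodal $C^1$ function whose maximizer is an isolated stationary point. It states that, from any starting point above a specified level, some sequence of masses makes the iterates converge to the maximizer. Its proof rests on a long coordinatewise proof of an ascent property [8, Theorem 3.2] and on several intermediate results.

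In this paper we prove both theorems directly. One integration by parts gives the ascent property, and a single recursive inequality then gives convergence. The argument also supplies an explicit sequence of masses, up to a constant factor. As in the theoretical part of [8], we study the exact iteration on Euclidean balls.

Section 2 describes the method, and Section 3 contains the proofs, with the main result as Theorem 3.3. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2. The conditional moment algorithm

### 2.1. The basic idea

The vector from the centre of a ball to its centre of gravity is a positive combination of the gradients of $G$ in that ball. Hence the step increases $G$ whenever these gradients make acute angles with one another. This holds in small balls away from stationary points. Near the maximizer no increase is needed, because a step cannot leave its ball and $G$ is almost maximal on the whole ball.

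### 2.2. The method

Throughout, $G\in C^1(\mathbb R^n)$ is non-negative and attains its maximum $G^*>0$ at $x^*$. A point is *stationary* if $\nabla G$ vanishes there. We write $B(x,d)$ for the closed Euclidean ball and $\omega$ for the volume of $B(0,1)$.

Given a point $x$ and a mass $\alpha>0$, define the radius $d$ and the point $T_\alpha(x)$ by

$$\int_{B(x,d)}G(y)\,dy=\alpha,\qquad T_\alpha(x)=\frac1\alpha\int_{B(x,d)}y\,G(y)\,dy. \tag{1}$$

If several radii have mass $\alpha$, they give the same point, and we take the smallest. The algorithm is

$$x^{k+1}=T_{\alpha_k}(x^k),\qquad k=0,1,\dots$$

The mass of a ball is continuous in its radius, and a ball contains its centre of gravity by convexity. Therefore

$$G\ge c>0\text{ on }B(x,r),\quad 0<\alpha\le c\,\omega r^n\quad\Longrightarrow\quad d\text{ exists},\quad d\le r,\quad T_\alpha(x)\in B(x,r). \tag{2}$$

In particular, all steps in the theorems below are well defined.

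## 3. Theoretical properties of the method

### 3.1. The ascent property

We begin with an exact formula for the gain in one step.

**Lemma 3.1.** *Let $x,\alpha,d$ be as in (1), and put $B=B(x,d)$ and $w(y)=\frac12(d^2-|y-x|^2)$. Then, for some $\xi\in B$,*

$$G(T_\alpha(x))-G(x)=\frac1\alpha\int_B w(y)\,\langle\nabla G(\xi),\nabla G(y)\rangle\,dy .$$

**Proof.** We have $\nabla w(y)=-(y-x)$, and $w=0$ on $\partial B$. Integration by parts gives

$$T_\alpha(x)-x=-\frac1\alpha\int_BG\,\nabla w\,dy=\frac1\alpha\int_Bw\,\nabla G\,dy. \tag{3}$$

Now apply the mean value theorem to $G$ on the segment from $x$ to $T_\alpha(x)$, which lies in $B$. ∎

Away from stationary points, the formula gives a uniform gain.

**Theorem 3.1.** *Let $K$ be a compact set with no stationary point. Then there are $a,\kappa>0$ such that*

$$G(T_\alpha(x))\ge G(x)+\kappa\,\alpha^{2/n}\qquad\text{for all }x\in K,\ 0<\alpha\le a .$$

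**Proof.** A zero of $G$ is a minimum and hence stationary, so both $G$ and $|\nabla G|^2$ are positive on $K$. By uniform continuity of $G$ and $\nabla G$ on a compact neighbourhood of $K$, there are $c,\delta>0$ such that

$$c\le G(y)\le 1/c,\qquad\langle\nabla G(\xi),\nabla G(y)\rangle\ge c\qquad\text{for all }x\in K,\ \ \xi,y\in B(x,\delta).$$

Let $x\in K$ and $\alpha\le a:=c\,\omega\delta^n$. Then $d\le\delta$ by (2), and so $\omega d^n\ge c\alpha$ by (1). Since $w\ge0$ on $B$ and $\int_Bw=\omega d^{n+2}/(n+2)$, Lemma 3.1 yields

$$G(T_\alpha(x))-G(x)\ge\frac{c}{n+2}\cdot\frac{\omega d^n}{\alpha}\cdot d^2\ge\frac{c^2}{n+2}\Big(\frac{c\alpha}{\omega}\Big)^{2/n}.\qquad∎$$

**Remark.** Theorem 3.2 of [8] asserts strict ascent, for small $\alpha$, on a compact set $D(\varepsilon)$ where $\max_i|\partial_iG|\ge\varepsilon>0$. It follows by taking $K=D(\varepsilon)$.

### 3.2. Convergence of the method

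We use sequences of masses satisfying

$$0<\alpha_k\le\bar\alpha,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k^{2/n}=\infty. \tag{4}$$

An example is $\alpha_k=\bar\alpha\,(k+1)^{-n/2}$.

**Theorem 3.2.** *Let $0<s<G^*$. Suppose that $L=\{x:G(x)\ge s\}$ is bounded and contains no stationary point other than $x^*$. Then there is $\bar\alpha>0$ such that $x^k\to x^*$ for every $x^0\in L$ and every sequence satisfying (4).*

**Proof.** We claim that for each $t\in[s,G^*)$ there are $a_t,\kappa_t>0$ such that

$$G(T_\alpha(x))\ge\min\{t,\ G(x)+\kappa_t\alpha^{2/n}\}\qquad\text{for all }x\in L,\ 0<\alpha\le a_t. \tag{5}$$

Choose $r>0$ with $G\ge t$ on $B(x^*,2r)$. On the compact set $\{x\in L:|x-x^*|\ge r\}$, the claim follows from Theorem 3.1. Decrease $a_t$, if necessary, so that $a_t\le t\,\omega r^n$. If $|x-x^*|<r$, then $G\ge t$ on $B(x,r)$, and (2) gives $G(T_\alpha(x))\ge t$. This proves (5).

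Put $\bar\alpha=a_s$. By (5) with $t=s$, all iterates lie in $L$. Now fix any $t\in[s,G^*)$, and choose $N$ such that $\alpha_k\le a_t$ for $k\ge N$. Induction in (5) gives

$$G(x^m)\ge\min\Big\{t,\ G(x^N)+\kappa_t\sum_{k=N}^{m-1}\alpha_k^{2/n}\Big\}\qquad(m\ge N).$$

The right side equals $t$ for all large $m$. As $t$ is arbitrary, $G(x^m)\to G^*$. Every limit point of the iterates is therefore a maximizer, hence a stationary point in $L$, hence $x^*$. Since $L$ is compact, $x^m\to x^*$. ∎

### 3.3. The main theorem and unimodal functions

It remains to check that the starting points allowed in [8] lie in such a set $L$. For $\varepsilon>0$ let

$$E_\varepsilon=\{x:|\partial_iG(x)|\le\varepsilon,\ i=1,\dots,n\}.$$

Let $U_\varepsilon$ be the connected component of $E_\varepsilon$ containing $x^*$, and put

$$M_\varepsilon=\sup\{G(x):x\in E_\varepsilon\setminus U_\varepsilon\}.$$

In the notation of [8], $U_\varepsilon=U(x^*,\frac{2n}{2n+1}\varepsilon)$, and the condition $x^0\in G^{-1}(B(x^*,\varepsilon))$ reads $G(x^0)>M_\varepsilon$. (In that condition, $B(x^*,\varepsilon)$ denotes an interval of levels.)

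**Theorem 3.3.** *Let $G\in C^1(\mathbb R^n)$ be non-negative, and let $x^*$ be a global maximizer that is an isolated stationary point. Then there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every $x^0$ with $G(x^0)>M_\varepsilon$, there is $\bar\alpha>0$ such that $x^k\to x^*$ for every sequence satisfying (4).*

**Proof.** Choose $\rho>0$ such that $x^*$ is the only stationary point in $B(x^*,\rho)$. Let $\varepsilon_0>0$ be less than the minimum of $\max_i|\partial_iG|$ on the boundary of this ball. For $\varepsilon\le\varepsilon_0$ the connected set $U_\varepsilon$ misses that boundary, so $U_\varepsilon\subset B(x^*,\rho)$.

Given any $x\in\mathbb R^n$, let $z$ maximize $y\mapsto G(y)-\varepsilon|y-x|$. Such a point exists because $G$ is bounded and continuous. By the triangle inequality, $G(y)-G(z)\le\varepsilon|y-z|$ for all $y$, so $|\nabla G(z)|\le\varepsilon$. Comparison with $y=x$ gives $\varepsilon|z-x|\le G(z)-G(x)$. Thus

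$$z\in E_\varepsilon,\qquad G(z)\ge G(x),\qquad|z-x|\le G^*/\varepsilon. \tag{6}$$

In particular $E_\varepsilon$ is unbounded, so $E_\varepsilon\setminus U_\varepsilon$ is non-empty and $M_\varepsilon\ge0$.

Choose $s$ with $M_\varepsilon<s<G(x^0)$, and let $L=\{G\ge s\}$. By the definition of $M_\varepsilon$,

$$L\cap E_\varepsilon\subset U_\varepsilon\subset B(x^*,\rho).$$

All stationary points belong to $E_\varepsilon$, so $x^*$ is the only one in $L$. By (6), every point of $L$ is within $G^*/\varepsilon$ of $L\cap E_\varepsilon$, so $L$ is bounded. Theorem 3.2 now applies. ∎

**Remark.** Theorem 3.3 contains [8, Theorem 3.7]. That theorem assumes that $G$ is non-negative and $C^1$, and that its maximizer $x^*$ is the only stationary point in some $U_\eta$. Since $\nabla G$ is continuous and vanishes at $x^*$, the set $U_\eta$ contains a ball about $x^*$. Hence $x^*$ is an isolated stationary point. The sequence of masses whose existence is asserted there can be taken to be $\alpha_k=\bar\alpha\,(k+1)^{-n/2}$.

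The further assumptions in [8], unimodality and positivity near $x^*$, were not used. Some assumption of the first kind is needed only to ensure that admissible starting points exist. For example, if $G$ stays bounded away from $G^*$ outside each neighbourhood of $x^*$, then $M_\varepsilon<G^*$.

## 4. Comparison with earlier proofs

### 4.1. Comparison with the original proof

The only earlier proof of the main theorem known to us is that of [8]. The present argument is simpler in two places.

For the ascent property, [8] expands each coordinate of the step as an $n$-fold iterated integral. It then distinguishes cases according to which partial derivatives vanish in the ball, and balances the gain in one coordinate against losses in others. In our proof the integrand of Lemma 3.1 is non-negative, so there are no losses to estimate and no cases.

For convergence, [8] first derives rate estimates and a trapping theorem for a fixed mass (Theorems 3.4–3.6 there). It then joins infinitely many runs of unspecified lengths, comparing the sets $U_\varepsilon$ and their associated levels as $\varepsilon$ decreases. Inequality (5) replaces these steps, and $\varepsilon$ stays fixed.

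### 4.2. Comparison with mean shift and gradient methods

The individual tools used here are classical. Identity (3) is the integral form of the relation between the flat and Epanechnikov kernels in [3,5]. Condition (4) is the divergent-series step rule with step size $\alpha_k^{2/n}$, and the alternative between making progress and being near the optimum is familiar from subgradient methods [7]. The construction in (6) is the finite-dimensional proof of Ekeland's variational principle [4,6]. Our contribution is to combine them into a direct proof for balls of prescribed mass.

The closest modern analyses regard the step as a gradient step for a smoothed objective. Arias-Castro and Qiao [2] compare the iterates with a gradient flow, assuming two derivatives and non-degenerate critical points. This lets them identify which of several modes is approached, a question we do not address. Andrieu et al. [1] follow a sequence of smoothed objectives using epi-convergence, which allows non-smooth functions. We measure progress by $G$ itself, so neither a flow nor a family of smoothed objectives has to be controlled.

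## 5. Conclusion

A conditional moment step is a positive combination of nearby gradients. For a non-negative $C^1$ objective and small $\alpha$, it therefore gains at least a constant times $\alpha^{2/n}$ on any compact set without stationary points. When the maximizer is an isolated stationary point, this estimate gives convergence from all the starting points allowed in [8, Theorem 3.7], for every sequence of masses satisfying (4) with $\bar\alpha$ small enough.
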